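\documentclass[10pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\begin{document}

\title[Parameters independent of the Banach space]{Strong convergence theorems for monotone mappings with parameters independent of the Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximal monotone mapping, duality mapping, mean value iteration, superreflexive space, strong convergence}
\subjclass[2020]{47H05, 47J25, 46B03, 46B10}

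\begin{abstract}
Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and let $A$ be an everywhere defined maximal monotone mapping from $E$ to $E^*$ which has a zero. We ask whether the parameters of the iteration $Jx_{n+1}=Jx_n-\lambda_n(Ax_n+\theta_n(Jx_n-Jx_1))$ can be chosen without knowing $E$. For the iteration as it stands they cannot: whenever $\theta_n\to0$ and $\sum\lambda_n=\infty$, it diverges for a Lipschitz monotone mapping on some four-dimensional space. If $A$ is instead evaluated at a harmonically weighted average of the iterates, and very large values are cut off, then a single choice of parameters gives strong convergence for every such $E$, every such $A$, bounded or not, and every $x_1$. We prove two converses. A reflexive space has a mean value iteration of this form, with prescribed coefficients, that converges for all equivalent norms with bicontinuous duality mapping if and only if it is superreflexive. For $\theta_n\downarrow0$ and $\lambda_n=1/(1+\theta_1+\dots+\theta_n)$, the harmonic iteration converges in all uniformly convex and uniformly smooth spaces if and only if $\theta_n(\log n)^{\eps}\to\infty$ for every $\eps>0$.
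\end{abstract}

\maketitle

\section{Introduction}

Let $E$ be a real Banach space with dual $E^*$. A mapping $A:E\to2^{E^*}$ is monotone if
$$\ip{x-y}{a-b}\ge0\quad\text{whenever } a\in Ax,\ b\in Ay,$$
and maximal monotone if it has no proper monotone extension. We are concerned with the problem
\begin{equation}\label{problem}
\text{find } x\in E \text{ such that } 0\in Ax,
\end{equation}
which includes convex minimization, saddle point problems and many elliptic equations. Throughout the paper $p>1$ is fixed, $\frac1p+\frac1q=1$, and $J$ is the generalized duality mapping,
$$Jx=\{y\in E^*:\ip xy=\|x\|^p,\ \|y\|=\|x\|^{p-1}\}.$$

The proximal point algorithm (Rockafellar \cite{R76}) has strongly convergent versions in uniformly convex spaces whose parameters do not depend on the space (see, e.g., Kohsaka and Takahashi \cite{KT}). Each of their steps, however, requires the solution of an inclusion of the same kind as \eqref{problem}. This explains the interest in the explicit iteration
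\begin{equation}\label{old}
Jx_{n+1}=Jx_n-\lambda_n\big(a_n+\theta_n(Jx_n-Jx_1)\big),\qquad a_n\in Ax_n .
\end{equation}
In Hilbert spaces it goes back to Bruck \cite{Br}. In Banach spaces it is studied by means of the Lyapunov functional of Alber \cite{Al}; see also Alber and Ryazantseva \cite{AR}. Diop et al.\ \cite{Di} treated bounded strongly monotone mappings on $2$-uniformly convex spaces, with $\theta_n=0$. Chidume and Idu \cite{CI} treated bounded maximal monotone mappings on arbitrary uniformly convex and uniformly smooth spaces. Their parameters are tied to the moduli of convexity of $E$ and $E^*$ by conditions such as $\delta_E^{-1}(\lambda_nM)\le\gamma_0\theta_n$.

Aibinu and Mewomo \cite{AM} proposed to use, in all these spaces, the conditions
\begin{equation}\label{AMcond}
\theta_n\downarrow0,\qquad \sum\lambda_n\theta_n=\infty,\qquad \frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}\to0,\qquad \sum\lambda_n^2<\infty,
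\end{equation}
together with a smallness condition on $\sup\lambda_n$. They state strong convergence for bounded strongly monotone mappings \cite[Theorem 3.6]{AM} and for bounded maximal monotone mappings \cite[Corollary 3.7]{AM}. The space does not appear in \eqref{AMcond}. This raises the following question.

\begin{quote}
\emph{Is there one explicit iteration, with coefficients written down in advance, which solves \eqref{problem} in every uniformly convex and uniformly smooth Banach space?}
\end{quote}

The difficulty is that the usual error estimate for a step of \eqref{old} involves the modulus of continuity of $J^{-1}$ at $\lambda_n$, and this modulus may tend to zero arbitrarily slowly. We show that the difficulty is real, but that it can be overcome by averaging in the manner of Mann \cite{Ma}. Our results are as follows.

\begin{itemize}
\item[(i)] The answer is yes (Theorem \ref{main}). It suffices to evaluate $A$ at
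\begin{equation}\label{harm}
\bar x_n=\frac1{H_n}\Big(x_n+\frac{x_{n-1}}2+\dots+\frac{x_1}{n}\Big),\qquad H_n=1+\frac12+\dots+\frac1n,
\end{equation}
to cut off values of norm larger than $1/\theta_n$, and to take $\theta_n=1/\log\log(n+15)$ and $\lambda_n=1/(1+\theta_1+\dots+\theta_n)$. The iteration converges strongly for every everywhere defined maximal monotone mapping with a zero. No boundedness of $A$ and no smallness condition is needed. The space need only be superreflexive, with $J$ a homeomorphism.
\item[(ii)] For \eqref{old} itself, no parameters with $\theta_n\to0$ and $\sum\lambda_n=\infty$ work in all uniformly convex and uniformly smooth spaces, even of dimension four (Theorem \ref{nomeans}). In particular \cite[Corollary 3.7]{AM} is false. Our example is not strongly monotone.
\item[(iii)] Superreflexivity is necessary in (i). On any other reflexive space, every mean value version of \eqref{old} with prescribed coefficients fails for some equivalent norm for which $J$ is a homeomorphism (Theorem \ref{nonsuper} and Corollary \ref{char}).
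\item[(iv)] The slow decay of $\theta_n$ in (i) is necessary, whichever averages are used (Theorem \ref{logs}). For nonincreasing $\theta_n\to0$, with $\lambda_n$ related to $\theta_n$ as in (i), the exact condition is that $\theta_n$ decay more slowly than every power of $1/\log n$ (Corollary \ref{exact}).
\end{itemize}

Several of our tools come from elsewhere. The relation between $\lambda_n$ and $\theta_n$ makes the recursion a case of Nesterov's dual averaging \cite{Ne}. Lemma \ref{leader} extends the ``be the leader'' inequality of online learning (Kalai and Vempala \cite{KV}). Harmonic averages of the past were recently used by Fishelson and Mohri \cite{FM} to gain a factor $1/\log n$ in online calibration, and they play a similar part here. Estimates like Lemma \ref{hilbert}, for the Hilbert matrix in superreflexive spaces, are due to Pisier (see \cite{P16}); we include a proof. The examples in (iii) and (iv) use maxima of linear functionals, as in Nemirovski and Yudin \cite{NY}, built on triangular systems. Such systems also appear in the work of Assos et al.\ \cite{As} on learning with a minimization oracle. Finally, Hough \cite{Ho} recently proved that the Frank--Wolfe method with prescribed steps solves variational inequalities for monotone $C^1$ mappings on compact convex sets. We assume neither compactness nor any continuity of $A$.

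\section{Preliminaries}

A Banach space is \emph{superreflexive} if it has an equivalent uniformly convex norm. It then has an equivalent norm which is both uniformly convex and uniformly smooth. A norm has the \emph{Kadec--Klee property} if weak and norm convergence of sequences agree on its unit sphere. The norm of a reflexive space is Fr\'echet differentiable (away from $0$) if and only if the dual norm is strictly convex and has the Kadec--Klee property. For these facts see \cite{Ci,DGZ}. We write $t_+=\max\{t,0\}$.

\begin{definition}
A norm on a reflexive space $E$ is \emph{admissible} if it and its dual norm are Fr\'echet differentiable. Equivalently, $J$ is a homeomorphism of $E$ onto $E^*$. In this case $J^{-1}$ is the derivative of $\frac1q\|\cdot\|^q$ on $E^*$, and we put
$$\phi(x,y)=\tfrac1p\|x\|^p-\ip x{Jy}+\tfrac1q\|y\|^p,\qquad x,y\in E.$$
\end{definition}

A uniformly convex and uniformly smooth norm is admissible. By the theorems of Troyanski and Asplund, every reflexive space has an equivalent admissible norm \cite{DGZ}. The following lemma is standard.

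\begin{lemma}\label{phi}
Let the norm of $E$ be admissible. Then $\phi\ge0$. If $\{\phi(x,y_n)\}$ is bounded, so is $\{y_n\}$. If $\phi(x,y_n)\to0$, then $y_n\to x$.
\end{lemma}

\begin{proof}
We have $\phi(x,y)\ge\frac1p\|x\|^p-\|x\|\|y\|^{p-1}+\frac1q\|y\|^p\ge0$, which gives the first two assertions. If $\phi(x,y_n)\to0$, it also gives $\|y_n\|\to\|x\|$ and then $\ip x{Jy_n}\to\|x\|^p$. By \v Smulian's criterion for Fr\'echet differentiability, $Jy_n\to Jx$. Now apply $J^{-1}$.
\end{proof}

\begin{lemma}[Rockafellar \cite{R69}]\label{locb}
A monotone mapping $A:E\to2^{E^*}$ with $D(A)=E$ is bounded on some neighbourhood of each point.
\end{lemma}

\begin{theorem}[Pisier \cite{P75}]\label{pisier}
A superreflexive space has an equivalent norm such that, for some $r\ge2$ and $c>0$ and all $x,y$,
$$\Big\|\frac{x+y}2\Big\|^r+c\|x-y\|^r\le\frac{\|x\|^r+\|y\|^r}2 .$$
\end{theorem}

\begin{theorem}[James \cite{Ja}; see also \cite{P16}]\label{james}
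If $E$ is not superreflexive, then for every $n$ there are $e_1,\dots,e_n\in E$ and $f_1,\dots,f_n\in E^*$ with $\|e_i\|\le1$ and $\|f_k\|\le2$ such that $\ip{e_i}{f_k}=1$ for $k\le i$ and $\ip{e_i}{f_k}=0$ for $k>i$.
\end{theorem}

\begin{theorem}[Day \cite{Da}]\label{day}
If the moduli of convexity of the spaces $E_m$ satisfy $\inf_m\delta_{E_m}(t)>0$ for every $t\in(0,2]$, then their $\ell_p$-sum is uniformly convex for $1<p<\infty$.
\end{theorem}

\begin{lemma}[See \cite{BL,P16}]\label{interp}
Let $\|\cdot\|_{\mathcal H}$ be a Hilbertian norm on $\C^n$, let $0<s<1$, and let $\|\cdot\|_{[s]}$ be the complex interpolation norm of parameter $s$ between $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathcal H}$. Then $\|y\|_{[s]}\le\|y\|_\infty^{1-s}\|y\|_{\mathcal H}^s$, and the same inequality holds between the three dual norms. The norm $\|\cdot\|_{[s]}$ and its dual satisfy Clarkson's inequality with exponent $2/s$. Hence $\|\cdot\|_{[s]}$, and its restriction to $\R^n$, are uniformly convex and uniformly smooth with estimates depending only on $s$.
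\end{lemma}

\section{Main Results}

We begin with the class of iterations to be considered and with two lemmas on harmonic averages.

\begin{definition}\label{scheme}
A \emph{scheme} consists of numbers $\lambda_n\in(0,1)$, $\theta_n\in[0,1)$ and $\mu_{nj}\ge0$ $(1\le j\le n)$ with $\sum_j\mu_{nj}=1$. Given an admissible norm on $E$ and a mapping $A$, an \emph{orbit} of the scheme is a sequence satisfying
\begin{equation}\label{mv}
\bar x_n=\sum_{j=1}^n\mu_{nj}x_j,\qquad a_n\in A\bar x_n,\qquad Jx_{n+1}=Jx_n-\lambda_n\big(a_n+\theta_n(Jx_n-Jx_1)\big).
\end{equation}
The scheme \emph{converges for this norm} if every orbit converges strongly to a zero of $A$ whenever $A$ is maximal monotone, $D(A)=E$, $A^{-1}(0)\ne\emptyset$ and the range of $A$ lies in the unit ball of $E^*$.
\end{definition}

The restriction on the range makes our negative results stronger. The convergence theorem will not need it.

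\begin{lemma}\label{hilbert}
Let $X$ be superreflexive. There are $C>0$ and $\beta\in(0,1)$ such that, for every $N$ and all $z_1,\dots,z_{N+1}$ in the unit ball of $X$,
$$\sum_{k=1}^N\Big\|\sum_{j=1}^k\frac{z_j}{k+1-j}-\sum_{j=k+1}^{N+1}\frac{z_j}{j-k}\Big\|\le CNH_N^{1-\beta}.$$
\end{lemma}

\begin{proof}
We may use the norm of Theorem \ref{pisier}. Extend $z$ by zero to an element of $\ell_r(\Z;X)$, so that $\|z\|_r^r\le N+1$. For $d\ge1$ put
$$P_d(k)=\frac1d\sum_{l=1}^dz_{k+l},\qquad D_d(k)=P_d(k-d)-P_d(k)=\frac1d\sum_{l=1}^d(z_{k+1-l}-z_{k+l}),$$
and $s_d=\|P_d\|_r^r\le\|z\|_r^r$. The midpoint of $P_d(k-d)$ and $P_d(k)$ is $P_{2d}(k-d)$. Therefore
$$c\|D_d\|_r^r\le s_d-s_{2d}.$$
Since $\|P_{d+1}-P_d\|_r\le2\|z\|_r/(d+1)$, we have $|s_{d+1}-s_d|\le2r\|z\|_r^r/(d+1)$, and so
$$\frac{s_{2d}}d\ge\frac{s_{2d}}{2d}+\frac{s_{2d+1}}{2d+1}-\frac{2r\|z\|_r^r}{(2d+1)^2}.$$
Summing over $d$, we obtain
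\begin{equation}\label{square}
c\sum_{d=1}^N\frac{\|D_d\|_r^r}d\le\sum_{d=1}^N\frac{s_d}d-\sum_{d=2}^{2N+1}\frac{s_d}d+r\|z\|_r^r\le(1+r)\|z\|_r^r .
\end{equation}
For $1\le k\le N$ the vector in the statement is $T(k)=\sum_{l=1}^N(z_{k+1-l}-z_{k+l})/l$. Summation by parts gives $T=D_N+\sum_{d<N}D_d/(d+1)$. By \eqref{square} and H\"older's inequality, $\|T\|_r\le C'H_N^{1-1/r}\|z\|_r$. Finally $\sum_{k=1}^N\|T(k)\|\le N^{1-1/r}\|T\|_r$, which proves the lemma with $\beta=1/r$.
\end{proof}

The next lemma takes the place of the modulus of continuity of $J^{-1}$. It does not require consecutive points to be close.

\begin{lemma}\label{leader}
Let $X$ be superreflexive, $z_1,\dots,z_{N+1}\in X$ and $\gamma_1,\dots,\gamma_N\in X^*$. Put $\Gamma_n=\gamma_1+\dots+\gamma_n$ and suppose that
$$\ip{z_{n+1}}{\Gamma_n}\le\ip{z_j}{\Gamma_n}\qquad(1\le n\le N,\ 1\le j\le N+1).$$
Then the averages $\bar z_k$ formed as in \eqref{harm} satisfy
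$$\sum_{k=1}^N\ip{\bar z_k}{\gamma_k}\le\ip{z_{N+1}}{\Gamma_N}+(C+2)NH_N^{-\beta}\max_j\|z_j\|\max_k\|\gamma_k\|,$$
with $C$ and $\beta$ as in Lemma \ref{hilbert}.
\end{lemma}

\begin{proof}
We may assume that both maxima equal $1$. Put $m_0=0$ and $m_n=\ip{z_{n+1}}{\Gamma_n}=\min_j\ip{z_j}{\Gamma_n}$. Then $|m_n-m_l|\le|n-l|$, and
$$\sum_{k=l+1}^n\ip{z_{n+1}}{\gamma_k}\le m_n-m_l\qquad(0\le l<n\le N).$$
Fix $n$. Multiply this inequality by $\frac1n$ if $l=0$ and by $\frac1{(n-l)(n-l+1)}$ if $l\ge1$. For $1\le k\le n$ the multipliers with $l<k$ add up to $\frac1{n+1-k}$. Hence
$$\sum_{k=1}^n\frac{\ip{z_{n+1}}{\gamma_k}}{n+1-k}\le m_n-\sum_{l=1}^{n-1}\frac{m_l}{(n-l)(n-l+1)} .$$
Summing over $n\le N$ gives
$$\sum_{k=1}^N\Big\langle\sum_{j=k+1}^{N+1}\frac{z_j}{j-k},\gamma_k\Big\rangle\le\sum_{l=1}^N\frac{m_l}{N+1-l}\le H_Nm_N+N .$$
By Lemma \ref{hilbert}, it follows that
$$\sum_{k=1}^NH_k\ip{\bar z_k}{\gamma_k}\le H_Nm_N+N+CNH_N^{1-\beta}.$$
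Replacing $H_k$ by $H_N$ on the left costs at most $\sum_{k\le N}(H_N-H_k)=N-H_N$. Division by $H_N$ completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $E$ be a superreflexive real Banach space with an admissible norm, for instance a uniformly convex and uniformly smooth space. Let $A:E\to2^{E^*}$ be maximal monotone with $D(A)=E$. Let $\{\theta_n\}\subset(0,1)$ and $\{\lambda_n\}$ satisfy
\begin{itemize}
\item[(i)] $\{\theta_n\}$ is nonincreasing and $\theta_n\to0$;
\item[(ii)] $\lambda_n=1/(1+\theta_1+\dots+\theta_n)$;
\item[(iii)] $\theta_n(\log n)^\eps\to\infty$ for every $\eps>0$.
\end{itemize}
Let $x_1\in E$ be arbitrary. With $\bar x_n$ given by \eqref{harm}, choose any $a_n\in A\bar x_n$ and define
\begin{equation}\label{new}
g_n=\frac{a_n}{\max\{1,\theta_n\|a_n\|\}},\qquad x_{n+1}=J^{-1}\Big(Jx_n-\lambda_n\big(g_n+\theta_n(Jx_n-Jx_1)\big)\Big).
\end{equation}
If $A^{-1}(0)\neq\emptyset$, then $\{x_n\}$ converges strongly to the point of $A^{-1}(0)$ which minimizes $\phi(\cdot,x_1)$. If $A^{-1}(0)=\emptyset$, then $\{x_n\}$ is unbounded.
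\end{theorem}

\begin{proof}
Put $F=\phi(\cdot,x_1)$. This is a nonnegative, strictly convex and coercive function with derivative $J-Jx_1$. Put $t_1=1+\theta_1$, $t_k=\theta_k$ for $k\ge2$, and $\Theta_n=t_1+\dots+t_n=1/\lambda_n$. Then $\Theta_n\ge n\theta_n$, $\Theta_n\to\infty$ and $\Theta_n/n\to0$. The proof has three parts.

\noindent{\bf Part 1: the basic inequality.} Multiplying the recursion for $Jx_{n+1}$ by $\Theta_n$, we find by induction that
\begin{equation}\label{da}
\Theta_n(Jx_{n+1}-Jx_1)=-(g_1+\dots+g_n).
\end{equation}
Thus the derivative of $L_n(x)=\sum_{k\le n}\big(\ip x{g_k}+t_kF(x)\big)$ vanishes at $x_{n+1}$, and
\begin{equation}\label{breg}
L_n(v)-L_n(x_{n+1})=\Theta_n\phi(v,x_{n+1})\ge0\qquad(v\in E).
\end{equation}
Consequently Lemma \ref{leader} applies in $X=E\oplus\R$ to $z_j=(x_j,F(x_j))$ and $\gamma_k=(g_k,t_k)$.

Since $\|g_k\|\le1/\theta_k$, equation \eqref{da} gives $\|Jx_j-Jx_1\|\le\theta_N^{-2}$ for $j\le N+1$. As $\|x_j\|^p=\|Jx_j\|^q$, we get $\max_{j\le N+1}\|z_j\|=O(\theta_N^{-2q})$. Also $\max_{k\le N}\|\gamma_k\|=O(\theta_N^{-1})$. The error term of Lemma \ref{leader} is therefore $\eps_N\Theta_N$, where
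$$\eps_N=O\big(H_N^{-\beta}\theta_N^{-2q-2}\big)\to0$$
by (iii). By convexity, $\ip{\bar z_k}{\gamma_k}\ge\ip{\bar x_k}{g_k}+t_kF(\bar x_k)$. Lemma \ref{leader} and \eqref{breg} now yield, for every $v\in E$,
\begin{equation}\label{basic}
\Theta_N\phi(v,x_{N+1})+\sum_{k=1}^N\ip{\bar x_k-v}{g_k}+\sum_{k=1}^Nt_kF(\bar x_k)\le\Theta_N\big(F(v)+\eps_N\big).
\end{equation}
If $0\in Av$, then $\ip{\bar x_k-v}{g_k}\ge0$ for all $k$, so that $\phi(v,x_{N+1})\le F(v)+\eps_N$. Hence $\{x_n\}$ is bounded whenever $A$ has a zero.

\noindent{\bf Part 2: weak cluster points.} Suppose that $\{x_n\}$ is bounded. We show that every weak cluster point of $\hat x_N=\frac1N\sum_{k\le N}\bar x_k$ is a zero of $A$. This will also prove the last assertion of the theorem.

Fix $v\in E$ and $a\in Av$, and put $K=\sup_k\|\bar x_k-v\|$. By Lemma \ref{locb}, $A$ is bounded by some $M$ on a closed ball of radius $\rho>0$ about $v$. Monotonicity gives $\ip{\bar x_k-v-\rho e}{a_k}\ge-M(K+\rho)$ whenever $\|e\|\le1$. The same holds for $g_k$, which is $a_k$ times a number in $(0,1]$. Taking the supremum over $e$, we get
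$$\ip{\bar x_k-v}{g_k}\ge\rho\|g_k\|-M(K+\rho).$$
If $g_k\ne a_k$, then $\|g_k\|=1/\theta_k$, and for large $k$ the right side exceeds $K\|a\|$. If $g_k=a_k$, we can use monotonicity directly. In both cases
$$\ip{\bar x_k-v}{g_k}\ge\ip{\bar x_k-v}{a}\qquad\text{for all large }k.$$
Divide \eqref{basic} by $N$ and drop its first and third terms. This gives $\limsup_N\ip{\hat x_N-v}a\le0$. So a weak cluster point $w$ of $\{\hat x_N\}$ satisfies $\ip{v-w}a\ge0$ for all $v\in E$ and $a\in Av$. By maximality, $0\in Aw$.

\noindent{\bf Part 3: strong convergence.} Suppose that the closed convex set $A^{-1}(0)$ is nonempty, and let $x^*$ be the unique minimizer of $F$ on it. Put $c_N=\frac1N\sum_{k\le N}F(\bar x_k)\ge F(\hat x_N)$. By Parts 1 and 2 and the weak lower semicontinuity of $F$, we have $\liminf c_N\ge F(x^*)$. Summation by parts gives
$$\sum_{k=1}^Nt_kF(\bar x_k)=\sum_{k=1}^{N-1}k(t_k-t_{k+1})c_k+Nt_Nc_N .$$
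The coefficients of the $c_k$ are nonnegative, and their sum is $\Theta_N\to\infty$. Hence
$$\liminf_{N\to\infty}\frac1{\Theta_N}\sum_{k=1}^Nt_kF(\bar x_k)\ge F(x^*).$$
Taking $v=x^*$ in \eqref{basic}, we conclude that $\phi(x^*,x_{N+1})\to0$. By Lemma \ref{phi}, $x_n\to x^*$.
\end{proof}

We show next that nothing of this kind holds for the iteration \eqref{old}.

\begin{theorem}\label{nomeans}
Let $\lambda_n\in(0,1)$ and $\theta_n\in[0,1)$ satisfy $\theta_n\to0$ and $\sum\lambda_n=\infty$. Let $E$ be a superreflexive space of dimension at least four. There are an equivalent uniformly convex and uniformly smooth norm on $E$, a Lipschitz monotone mapping $A:E\to E^*$ with $A^{-1}(0)\ne\emptyset$, and a point $x_1$ for which \eqref{old} gives $\|x_n\|\to\infty$. The same norm, mapping and point serve when any finite initial segment of the parameters is deleted.
\end{theorem}

\begin{proof}
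It suffices to treat dimension four. In general, $E$ is isomorphic to the $\ell_p$-sum of $\R^4$ and a uniformly convex and uniformly smooth space, and we let $A$ and $x_1$ vanish on the second summand. Put
$$\delta_n=\max\Big\{\sup_{k\ge n}\theta_k^{1/4},\ (1+\lambda_1+\dots+\lambda_n)^{-1/2}\Big\}.$$
Then $\theta_n\le\delta_n\le1$, $\delta_n\downarrow0$, $\theta_n/\delta_n^2\to0$ and, by the Abel--Dini theorem, $\sum\lambda_n\delta_n^2=\infty$. Let $\eps_1=\frac12$ and $\eps_{n+1}=\min\{\eps_n,\lambda_n\delta_n/2\}$.

Identify $E$ and $E^*$ with $\R\times\C\times\R$, paired by the real Euclidean inner product. Define the norm of $E^*$ by $\|(s,y,\omega)\|^q=\nu(s,y)^q+|\omega|^q$, where
$$\nu(s,y)=\sqrt{s^2+|y|^2}+2\sum_{k=1}^\infty(\delta_k-\delta_{k+1})\sqrt{\eps_k^2s^2+|y|^2}.$$
The norm $\nu$ is strictly convex. It is $C^1$ away from $0$, because the series of gradients converges uniformly. By compactness, $E^*$ and $E$ are uniformly convex and uniformly smooth. For $t\ge\eps_n$ we have $\nu(1,t)\ge1$ and $\partial_t\nu(1,t)\ge\sqrt2\sum_{k\ge n}(\delta_k-\delta_{k+1})\ge\delta_n$. So if $(u,v,w)=J^{-1}(1,y,\omega)$ with $|y|\ge\eps_n$ and $\omega>0$, then
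\begin{equation}\label{steep}
v\text{ is a positive multiple of }y,\qquad|v|\ge\delta_n,\qquad w=\omega^{q-1}.
\end{equation}
Define
$$A(u,v,w)=\Big(0,\ iv+\frac vR,\ \frac wR-1\Big),\qquad R=\max\big\{1,\sqrt{|v|^2+w^2}\big\}.$$
In the variables $(v,w)$ this is the sum of a skew linear map, the projection onto the Euclidean unit ball, and a constant. So $A$ is Lipschitz and monotone, and $A(0,0,1)=0$.

Let $Jx_1=(1,\frac12,1)$. Write $x_n=(u_n,v_n,w_n)$. Then $Jx_n=(1,y_n,\omega_n)$, where
\begin{align*}
y_{n+1}&=(1-\lambda_n\theta_n)y_n-\lambda_nv_n/R_n-i\lambda_nv_n+\lambda_n\theta_n/2,\\
\omega_{n+1}&=\omega_n-\lambda_n\theta_n(\omega_n-1)+\lambda_n(1-w_n/R_n).
\end{align*}
By induction $\omega_n\ge1$, and so $w_n\ge1$.

\noindent{\bf Part 1: $|v_n|\ge\delta_n$ for all $n$.} Suppose that $|y_n|\ge\eps_n$, as is the case initially. By \eqref{steep}, the component of $y_{n+1}$ orthogonal to $y_n$ has length at least $\lambda_n(\delta_n-\theta_n/2)\ge\eps_{n+1}$. So $|y_n|\ge\eps_n$ for all $n$, and \eqref{steep} gives the claim.

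\noindent{\bf Part 2: $\omega_n\to\infty$.} By Part 1,
$$1-\frac{w_n}{R_n}=\frac{|v_n|^2}{R_n(R_n+w_n)}\ge\frac{|v_n|^2}{2(|v_n|^2+w_n^2)}\ge\frac{\delta_n^2}{4w_n^2}.$$
Fix $K>1$. Since $\theta_n/\delta_n^2\to0$, there is $c_K>0$ such that, for all large $n$,
$$\omega_n\le2K\ \Longrightarrow\ \omega_{n+1}\ge\omega_n+c_K\lambda_n\delta_n^2,\qquad\qquad\omega_n>2K\ \Longrightarrow\ \omega_{n+1}>K.$$
As $\sum\lambda_n\delta_n^2=\infty$, it follows that $\omega_n>K$ eventually. Hence $\|x_n\|\to\infty$.

Since $\eps_m\le\frac12$ for every $m$, the argument is unchanged if the parameters start from the index $m$.
\end{proof}

\begin{remark}
The mapping above is bounded and maximal monotone. The conditions \eqref{AMcond} survive the deletion of an initial segment, and such a deletion makes $\sup\lambda_n$ arbitrarily small. So Theorem \ref{nomeans} contradicts \cite[Corollary 3.7]{AM}.
\end{remark}

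We turn to the converses of Theorem \ref{main}. For a scheme as in Definition \ref{scheme}, put
$$\pi_n=\prod_{k=1}^n(1-\lambda_k\theta_k),\qquad b_n=\frac{\lambda_n}{\pi_n},\qquad B_n=\sum_{k=1}^nb_k,\qquad\sigma_n=\pi_nB_n,$$
and $B_0=0$. The recursion in \eqref{mv} is equivalent to
\begin{equation}\label{solved}
Jx_{n+1}=Jx_1-\pi_n\sum_{k=1}^nb_ka_k .
\end{equation}
Thus $\sigma_n$ is the total weight which $Jx_{n+1}$ gives to the values of $A$. Under condition (ii) of Theorem \ref{main} we have $b_n=1$ and $\sigma_n=n/(1+\theta_1+\dots+\theta_n)$.

Both converses rest on the next two lemmas. The first produces an orbit from a triangular system, and the second produces a norm to which the first applies. In both, the indices range over $\N$ or over $\{1,\dots,n\}$.

\begin{lemma}\label{orbit}
Let a scheme and an admissible norm on $E$ be given. Let $u_i\in E$, let $\{f_k\}\subset E^*$ be bounded, and let $V_j>0$. Put $\xi_j=V_j^{-1}\sum_{k\le j}b_kf_k$. Suppose that $\|\xi_j\|=1$, $J^{-1}\xi_j=u_j$ and
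\begin{equation}\label{tri}
\ip{u_i}{f_k}=0\quad(k>i),\qquad\ip{u_i}{f_k}\ge0\quad(k\le i).
\end{equation}
Let $c>0$ and $\Phi(x)=c\sup_k\ip x{f_k}_+$. Then $0\in\partial\Phi(0)$, and for $A=\partial\Phi$ the scheme has an orbit with $x_1=0$ such that, for every index $j$,
\begin{equation}\label{orb}
a_j=cf_j,\qquad x_{j+1}=-(c\pi_jV_j)^{q-1}u_j,\qquad\|Jx_{j+1}\|=c\pi_jV_j .
\end{equation}
\end{lemma}

\begin{proof}
Clearly $0$ minimizes $\Phi$. Suppose that \eqref{orb} holds below $j$. Then $-\bar x_j$ is a nonnegative combination of $u_1,\dots,u_{j-1}$. By \eqref{tri}, $\Phi(\bar x_j)=0=\ip{\bar x_j}{cf_j}$. Since $cf_j\le\Phi$ everywhere, $cf_j\in\partial\Phi(\bar x_j)$. With this choice, \eqref{solved} gives $Jx_{j+1}=-c\pi_jV_j\xi_j$. If the index set is finite, continue the orbit arbitrarily.
\end{proof}

\begin{lemma}\label{renorm}
Let the norm of $E$ be admissible and let $0<\eta\le\frac12$. Suppose that $u_i\in E$ and $\xi_i\in E^*$ satisfy, for every $i$,
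$$\|u_i\|\le M,\qquad\|\xi_i\|<1,\qquad\ip{u_i}{\xi_i}=1,\qquad\sup_{j\ne i}|\ip{u_i}{\xi_j}|<1 .$$
If the index set is infinite, suppose also that $\{u_i\}$ converges weakly to a vector of norm at most $\frac14$. Then $E$ has an admissible norm whose dual norm $\nu$ satisfies
$$\|y\|\le\nu(y)\le\frac{M}{1-\eta}\|y\|,\qquad\nu(\xi_i)=1,\qquad\nu'(\xi_i)=u_i .$$
In particular $J^{-1}\xi_i=u_i$ for the new norm.
\end{lemma}

\begin{proof}
Let $d_i\in E$ be the derivative of $\|\cdot\|^2$ at $\xi_i$, so that $\|d_i\|\le2$ and $\ip{d_i}{\xi_i}=2\|\xi_i\|^2$. Let $c_i=1-\|\xi_i\|^2$. Choose $\eta_i>0$, tending to $0$ in the infinite case, with
$$4\eta_i\le\min\Big\{\eta,\ 1-\sup_{j\ne i}|\ip{u_i}{\xi_j}|\Big\}.$$
Define an even convex function $\Psi:E^*\to[0,\infty]$ by
$$\Psi(y)=\|y\|^2+\sum_i\frac1{4c_i\eta_i^2}\Big(|\ip{u_i-\eta_id_i}y|-1+2\eta_i\Big)_+^2 .$$
By the assumptions on $\{u_i\}$, the sum is locally finite on $\{\|y\|<2\}$. So $\Psi$ is $C^1$ there.

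The $i$-th term of the sum vanishes, with its derivative, at $\xi_j$ for $j\ne i$. At $\xi_i$ its bracket equals $2\eta_ic_i$. Therefore
$$\Psi(\xi_i)=\|\xi_i\|^2+c_i=1,\qquad\Psi'(\xi_i)=d_i+\frac{u_i-\eta_id_i}{\eta_i}=\frac{u_i}{\eta_i}.$$
Let $\nu$ be the Minkowski functional of $\{\Psi\le1\}$. This set lies in the unit ball. It contains the ball of radius $(1-\eta)/M<1$, on which the sum vanishes. This gives the bounds on $\nu$. Moreover $\nu(y)=1$ if and only if $\Psi(y)=1$, and at such points $\ip{\Psi'(y)}y\ge1$ by convexity. By the implicit function theorem, $\nu$ is $C^1$ away from $0$, with $\nu'(y)=\Psi'(y)/\ip{\Psi'(y)}y$ when $\nu(y)=1$. Hence $\nu'(\xi_i)=u_i$.

The norm $\nu$ is strictly convex because $\|\cdot\|^2$ is. Suppose that $y_n\to y$ weakly and $\nu(y_n)=\nu(y)=1$. Both $\|\cdot\|^2$ and the sum in $\Psi$ are weakly lower semicontinuous, and $\Psi(y_n)=\Psi(y)$. So $\|y_n\|\to\|y\|$, and hence $y_n\to y$. Thus $\nu$ has the Kadec--Klee property, and the corresponding norm on $E$ is admissible.
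\end{proof}

\begin{theorem}\label{nonsuper}
Let $E$ be reflexive but not superreflexive, and let a scheme with $\sigma_n\to\infty$ be given. There are an equivalent admissible norm on $E$ and a $1$-Lipschitz convex function $\Phi$ attaining its minimum such that, for $A=\partial\Phi$, some orbit with $x_1=0$ satisfies $\|x_n\|\to\infty$. If also $\mu_{nn}>0$ for all $n$ and $\lim_n\mu_{nj}=0$ for all $j$, then $\Phi$ can be chosen so that this is the only orbit with $x_1=0$.
\end{theorem}

\begin{proof}
Start with any admissible norm. Since $B_n\ge\sigma_n\to\infty$, we can split $\N$ into consecutive nonempty blocks $I_m=(n_{m-1},n_m]$, with $n_0=0$, such that $W_m=\sum_{k\in I_m}b_k$ satisfies $W_m\ge2W_{m-1}$. Here $W_0=0$. Note that $B_{n_m}\le2W_m$.

\noindent{\bf Part 1: a block triangular system.} We find a weakly null sequence $\{e_i\}\subset E$ and functionals $f_k$ with $\|f_k\|\le\frac13$ such that
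\begin{equation}\label{block}
\ip{e_i}{f_k}=\begin{cases}1&\text{if $k\le i$ and $i,k$ lie in the same block,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $E_0$ be a separable closed subspace of $E$ which contains the vectors of Theorem \ref{james} for every length. Let $Z\subset E_0$ and $G\subset E_0^*$ be finite-dimensional subspaces, and let $n\in\N$ and $\eps>0$. By the pigeonhole principle, a sufficiently long system from Theorem \ref{james} has a subsystem $(e_i',f_i')_{i=0}^{n+1}$ in which the restrictions $e_i'|_G$ are within $\eps$ of each other, and so are the restrictions $f_k'|_Z$.

For $1\le i,k\le n$, the pairing of $e_i'-e_0'$ with $f_k'-f_{n+1}'$ is still $1$ for $k\le i$ and $0$ for $k>i$. These vectors and functionals lie within $\eps$ of the annihilators of $G$ and $Z$, respectively. Move them into the annihilators. The triangular matrix of pairings is invertible and has changed by $O(\eps)$, so it can be restored by a linear change of the functionals which tends to the identity with $\eps$. For small $\eps$ we obtain a triangular system of length $n$, with all norms at most $5$, whose vectors annihilate $G$ and whose functionals annihilate $Z$.

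Construct the blocks in turn in this way. At stage $m$, let $Z$ be spanned by the earlier vectors. Let $G$ be spanned by the earlier functionals and the first $m$ terms of a dense sequence in the separable space $E_0^*$. Then \eqref{block} holds and $\{e_i\}$ is weakly null. Extend the functionals to $E$ by the Hahn--Banach theorem, divide them by $15$, and multiply the vectors by $15$.

\noindent{\bf Part 2: the norm.} Let $h_l=e_l$ if $l$ is the first index of a block, and $h_l=e_l-e_{l-1}$ otherwise. Then $\{h_l\}$ is bounded and biorthogonal to $\{f_k\}$. Put $z=\sum_l2^{-l}h_l$ and choose $\kappa>0$ with $\kappa\|z\|\le\frac14$. With $e_0=0$, define for $i\in I_m$
$$\alpha_i=1-\frac{B_i-B_{n_{m-1}}}{W_m},\qquad v_i=e_i+\alpha_ie_{n_{m-1}}+\kappa\sum_{l\le i}2^{-l}h_l .$$
Then $\ip{v_i}{f_k}=0$ for $i<k$. For $i\ge k$, the number $\ip{v_i}{f_k}$ is nonincreasing in $i$ and is at least $\kappa2^{-k}$. Put $S_j=\sum_{k\le j}b_kf_k$ and $U_i=\ip{v_i}{S_i}$. For $i\in I_m$,
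$$U_i=W_{m-1}+(B_i-B_{n_{m-1}})\Big(1-\frac{W_{m-1}}{W_m}\Big)+\kappa\sum_{k\le i}2^{-k}b_k .$$
The first two terms add up to $W_m$ at $i=n_m$. So $\{U_i\}$ is strictly increasing, and $U_i\ge B_i/2$. Now set
$$u_i=\Big(1+\frac{U_1}{U_i}\Big)v_i,\qquad V_i=U_i+U_1,\qquad\xi_i=\frac{S_i}{V_i}.$$
Then $\|\xi_i\|\le\frac23$, $\ip{u_i}{\xi_i}=1$, and $u_i\to\kappa z$ weakly. All the numbers $\ip{u_i}{\xi_j}$ are nonnegative, and
$$\ip{u_i}{\xi_j}=\frac{V_i}{V_j}\le\frac{V_i}{V_{i+1}}<1\quad(j>i),\qquad\ip{u_i}{\xi_j}\le\Big(1+\frac{U_1}{U_i}\Big)\frac{U_j}{V_j}<1\quad(j<i).$$
Give $E$ the norm of Lemma \ref{renorm}.

\noindent{\bf Part 3: the mapping.} Choose $c>0$ so that all $cf_k$ lie in the new dual unit ball. Lemma \ref{orbit} gives an orbit with $\|Jx_{j+1}\|=c\pi_jV_j\ge c\sigma_j/2\to\infty$. This proves the first assertion.

Assume the additional conditions on $\mu_{nj}$, and keep the same sequences $\{x_n\}$ and $\{\bar x_n\}$. Fix $k$. By \eqref{orb}, the numbers $-\ip{x_j}{f_k}$ vanish for $j\le k$ and have a positive lower bound for $j>k$. For $n>k$, the sums $\sum_{j>k}\mu_{nj}$ are positive and tend to $1$. Hence there are numbers $\delta_k\in(0,2^{-k}]$, strictly decreasing in $k$, such that $\ip{\bar x_n}{f_k}+\delta_k\le0$ for all $n>k$. Let
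$$\Phi(x)=c\sup_k\big(\ip x{f_k}+\delta_k\big)_+ .$$
Then $\Phi(-z)=0=\min\Phi$. At $\bar x_n$, the $n$-th term of the supremum equals $\delta_n$ and all the others are at most $\delta_{n+1}$. So $\Phi$ is affine near $\bar x_n$ and $\partial\Phi(\bar x_n)=\{cf_n\}$. Thus $\{x_n\}$ is the only orbit starting at $0$.
\end{proof}

\begin{theorem}\label{logs}
Let a scheme be given for which $\sup_{n\ge2}\sigma_n/(\log n)^\eps=\infty$ for some $\eps>0$. There are a uniformly convex and uniformly smooth space $E$ and a $1$-Lipschitz convex function $\Phi$ on $E$ attaining its minimum such that, for $A=\partial\Phi$, some orbit is unbounded.
\end{theorem}

\begin{proof}
We may assume that $\eps<1$. Put $s=\eps/2$.

\noindent{\bf Part 1: a finite-dimensional block.} Fix $n\ge2$, and put $\ell=1+\log_2n$ and $\eta=1/\ell$. The dual of our block will be $\R^n$, and $u_i$ will be the $i$-th coordinate functional on it. Define $f_k,\xi_j\in\R^n$ by
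$$f_k(i)=\frac{B_k+B_{k-1}}{B_i}\,\mathbf 1_{\{k\le i\}},\qquad\xi_j(i)=\min\Big\{\frac{B_i}{B_j},\frac{B_j}{B_i}\Big\}.$$
Then \eqref{tri} holds. Since $b_k(B_k+B_{k-1})=B_k^2-B_{k-1}^2$, we have $\xi_j=B_j^{-1}\sum_{k\le j}b_kf_k$. Also $\|f_k\|_\infty\le2$, $\xi_j(j)=1$, and $0<\xi_j(i)<1$ for $i\ne j$.

The functions $\omega_i=B_i^{-1}\mathbf 1_{[0,B_i^2]}$ are linearly independent unit vectors in $L_2(0,\infty)$, and $(\omega_j,\omega_i)=\xi_j(i)$. Each set $\{1,\dots,i\}$ is a disjoint union of at most $\ell$ dyadic intervals of $\{1,\dots,n\}$, and each $k$ lies in at most $\ell$ such intervals. So in the Euclidean space indexed by these intervals there are vectors with
$$(\zeta_k,\chi_i)=\mathbf 1_{\{k\le i\}},\qquad|\chi_i|\le1,\qquad|\zeta_k|\le\ell .$$
In the complexified Hilbert direct sum, put $h_i=\omega_i\oplus\eta\,(\omega_i\otimes\chi_i)$. Define a Hilbertian norm on $\C^n$ by
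$$\|y\|_{\mathcal H}=\min\{|h|:(h,h_i)=y(i)\text{ for all }i\}.$$
Then $|y(i)|\le(1+\eta)\|y\|_{\mathcal H}$. The choices
$$h=\omega_j\oplus0\qquad\text{and}\qquad h=0\oplus\frac{B_k+B_{k-1}}{\eta B_k}\,(\omega_k\otimes\zeta_k)$$
show that $\|\xi_j\|_{\mathcal H}\le1$ and $\|f_k\|_{\mathcal H}\le2\ell^2$. By Lemma \ref{interp},
$$\|\xi_j\|_{[s]}\le1,\qquad\|f_k\|_{[s]}\le2\ell^\eps,\qquad|y(i)|\le(1+\eta)\|y\|_{[s]} .$$
Apply Lemma \ref{renorm} to the dual norm $(1-\eta)\|\cdot\|_{[s]}$ on $\R^n$, with $M=\frac{1+\eta}{1-\eta}\le3$. We obtain a space $X_n$ with an admissible norm whose dual norm $\nu$ satisfies
\begin{equation}\label{near}
(1-\eta)\|y\|_{[s]}\le\nu(y)\le\frac{1+\eta}{1-\eta}\|y\|_{[s]} .
\end{equation}
In $X_n$, Lemma \ref{orbit} applies with $V_j=B_j$, and $\nu(f_k)\le6\ell^\eps$.

\noindent{\bf Part 2: the sum of the blocks.} Choose $n_1<n_2<\cdots$ with $\sigma_{n_m}\ge6\cdot4^m\ell_m^\eps$, where $\ell_m=1+\log_2n_m$. Apply Lemma \ref{orbit} in $E_m=X_{n_m}$ with $c=2^{-m}/(6\ell_m^\eps)$. It gives a $2^{-m}$-Lipschitz convex function $\Phi_m\ge0$ with $\Phi_m(0)=0$, and an orbit $\{x_j^{(m)}\}_{j\ge1}$ starting at $0$ with $\|Jx^{(m)}_{n_m+1}\|\ge2^m$.

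Let $E$ be the $\ell_p$-sum of the spaces $E_m$, and let $\Phi(x)=\sum_m\Phi_m(x^{(m)})$. This function is convex and $1$-Lipschitz, and $0$ minimizes it. The duality mapping of $E$ acts coordinatewise, and any sequence of subgradients of the $\Phi_m$ is a subgradient of $\Phi$. So the orbits in the blocks form an orbit in $E$, which is unbounded.

It remains to check the geometry of $E$. Fix $t\in(0,2]$. The distortion in \eqref{near} tends to $1$ as $n\to\infty$. By Lemma \ref{interp}, the numbers $\delta_{E_m}(t)$ and $\delta_{E_m^*}(t)$ therefore have a positive lower bound for all large $m$. They are also positive for each remaining $m$, because these spaces are strictly convex and finite-dimensional. By Theorem \ref{day}, both $E$ and $E^*$ are uniformly convex.
\end{proof}

\begin{corollary}\label{char}
For a reflexive real Banach space $E$ the following are equivalent.
\begin{itemize}
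\item[(i)] $E$ is superreflexive.
\item[(ii)] Some scheme converges for every equivalent admissible norm on $E$.
\item[(iii)] The scheme with the averages \eqref{harm}, $\theta_n=1/\log\log(n+15)$ and $\lambda_n=1/(1+\theta_1+\dots+\theta_n)$ converges for every equivalent admissible norm on $E$.
\end{itemize}
\end{corollary}

\begin{proof}
When $\|a_n\|\le1$ we have $g_n=a_n$ in \eqref{new}. So (i) implies (iii) by Theorem \ref{main}, and clearly (iii) implies (ii).

Assume (ii), with $E\ne\{0\}$, and fix an admissible norm. For $z\in E$, the mapping $A=\partial\|\cdot-z\|$ has $z$ as its only zero. By \eqref{solved}, an orbit starting at $0$ satisfies $\|Jx_{n+1}\|\le\sigma_n$. Hence $\liminf\sigma_n\ge\|z\|^{p-1}$ for every $z$, that is, $\sigma_n\to\infty$. The subdifferential of a $1$-Lipschitz convex function is maximal monotone and everywhere defined, with range in the unit ball. So Theorem \ref{nonsuper} gives (i).
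\end{proof}

\begin{corollary}\label{exact}
Let $\{\theta_n\}\subset(0,1)$ be nonincreasing with limit $0$, and let $\lambda_n=1/(1+\theta_1+\dots+\theta_n)$. The following are equivalent.
\begin{itemize}
\item[(i)] $\theta_n(\log n)^\eps\to\infty$ for every $\eps>0$.
\item[(ii)] With the averages \eqref{harm}, the scheme converges in every uniformly convex and uniformly smooth space.
\item[(iii)] With some weights $\mu_{nj}$, the scheme converges in every uniformly convex and uniformly smooth space.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, only the implication from (iii) to (i) needs proof. By Theorem \ref{logs}, for each $\eps>0$ there is $c>0$ with $1+\theta_1+\dots+\theta_N\ge cN(\log N)^{-\eps}$ for all $N\ge2$. For $N=n^2$ the left side is at most $2n+n^2\theta_n$. Hence $\theta_n\ge c(2\log n)^{-\eps}-2/n$. Since $\eps$ is arbitrary, (i) follows.
\end{proof}

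We end by returning to the mappings studied in \cite{AM} and \cite{CI}. In both cases boundedness is no longer assumed.

\begin{corollary}
Let $E$, $\{\lambda_n\}$ and $\{\theta_n\}$ be as in Theorem \ref{main}. Let $A:E\to E^*$ satisfy $\ip{x-y}{Ax-Ay}\ge\eta\|x-y\|^r$ for some $\eta>0$ and $r>1$. Suppose that $A$ is hemicontinuous or that $J+A$ is onto. Then $A$ has exactly one zero, and the iteration \eqref{new} converges strongly to it from every $x_1$.
\end{corollary}

\begin{proof}
Either assumption makes $A$ maximal monotone. A coercive maximal monotone mapping on a reflexive space is onto (see \cite{Ci}), and strong monotonicity makes the zero unique. Apply Theorem \ref{main}.
\end{proof}

\begin{corollary}
Let $E$, $\{\lambda_n\}$ and $\{\theta_n\}$ be as in Theorem \ref{main}. Let $T:E\to2^{E^*}$ have nonempty values, let $J-T$ be maximal monotone, and suppose that $Jv\in Tv$ for some $v$. Then the iteration \eqref{new} with $A=J-T$ converges strongly to a point $x^*$ with $Jx^*\in Tx^*$.
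\end{corollary}

\begin{proof}
Such points are exactly the zeros of $J-T$.
\end{proof}

\begin{remark}
Our negative results concern iterations of the form \eqref{mv} with coefficients fixed in advance. They say nothing about line searches or other adaptive rules. We also make no claim of numerical efficiency for \eqref{new}. By Theorem \ref{logs}, a scheme which serves all uniformly convex and uniformly smooth spaces must have $\sigma_n=O((\log n)^\eps)$ for every $\eps>0$, so by \eqref{solved} it moves very slowly.
\end{remark}

\end{document}
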